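# The Long-Run $\mathcal H_2$-optimal Control Problem of Large CSVIU Networks with Gaussian Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of the optimal long-run cost for large networks of CSVIU (Control and State Variation Increase Uncertainty) units that interact through dense Gaussian matrices. The noises are Gaussian, and the fixed and variable parts of each noise column are aligned. The cost is even, strongly convex and of quadratic growth, and the network is assumed uniformly mean-square stabilizable. The limit is the value of a problem for a single unit, in which each random matrix is replaced by two covariance inequalities between forecast revisions. This is a counterpart, for feedback control, of the convex Gaussian min–max theorem.

For the isotropic plant, which has i.i.d. matrix entries and a separable cost, stabilizability need not be assumed. The limit is then a convex program in two scalar random variables, and it exhibits a sharp uncertainty threshold. Below the threshold, every asymptotically optimal control agrees in the limit, along its own trajectory, with a deterministic receding-horizon law whose stage costs come from a scalar recursion. For the $H_2$ cost, the limiting action has an atom at zero exactly when both parts of the control noise are present.

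## 1. Introduction

A controller for a poorly known plant must weigh the benefit of an action against the model error that the action exposes. The CSVIU model [2, 3] expresses this by a noise whose intensity is affine in the absolute values of the state and the control. Do Val and Campos [1] study its $H_2$ problem and pursue three objects: the optimal norm, the optimal feedback, and the region where it is optimal to do nothing.

Their expression for the norm contains an expectation along the unknown optimal trajectory, and their feedback contains forecasts of the signs of that trajectory. Moreover, [1, Appendix A] treats the product of the next sign vector with the current noise as centered, although the sign depends on that noise. We therefore do not use the optimality claims of [1]. The underlying difficulty is that the absolute values destroy the quadratic form of the value function. This paper shows that an exact solution reappears when the system is large and its couplings are random.

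Fix dimensions $n,m,r\ge1$ and $d=n+m$, vectors $a,b\in\mathbb R^d$ with nonnegative entries, and $n\times(2d+r)$ matrices $M_0,\dots,M_{l_0}$. Put $s(z)=a+b\odot|z|$, where $\odot$ and $|\cdot|$ act entrywise. The network has $N$ units. Unit $i$ has the state–control pair $z^i_k=(x^i_k,u^i_k)$ and obeys

$$
x^i_{k+1}=M_0\xi^i_k+\sum_{l=1}^{l_0}\sum_{j=1}^N (W_l)_{ij}M_l\xi^j_k,\qquad
\xi^j_k=\big(z^j_k,\ s(z^j_k)\odot\varepsilon^j_k,\ \omega^j_k\big),\qquad x_0=0. \tag{1.1}
$$

The noises $\varepsilon^j_k\in\mathbb R^d$ and $\omega^j_k\in\mathbb R^r$ are independent standard Gaussian vectors. The matrices $W_l$ have independent $\mathcal N(0,1/N)$ entries. They are drawn once, independently of the noises, and the controller knows them. In stacked form,

$$
x_{k+1}=Fz_k+H\big(s(z_k)\odot\varepsilon_k\big)+\sigma\omega_k,\qquad F=[A\ \ B]. \tag{1.2}
$$

This is the system of [1] with $[\sigma_x\ \sigma_u]=H\operatorname{diag}(a)$ and $[\bar\sigma_x\ \bar\sigma_u]=H\operatorname{diag}(b)$. For the control channel, this alignment of columns is the positivity assumption of [1, §4].

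Let $\mathcal F_k$ be generated by the noises before time $k$. Controls are adapted and square integrable, and each $u^i_k$ lies in a nonempty closed convex symmetric set $\mathbb U\subseteq\mathbb R^m$. The cost $c:\mathbb R^d\to[0,\infty)$ is even, $\mu$-strongly convex and of at most quadratic growth. Set

$$
J_N(u)=\limsup_{\kappa\to\infty}\frac1{\kappa nN}\sum_{k<\kappa}\sum_{i=1}^N E\,c(z^i_k),\qquad \mathcal P_N=\inf_u J_N(u), \tag{1.3}
$$

where $E$ averages over the noises only. For a positive definite quadratic form $c$, $\mathcal P_N$ is the optimal $H_2$ power per state variable.

**Assumption 1.1.** There is a constant $C$ such that, with probability tending to one, some matrices $K$ and $P$ satisfy $\|K\|\le C$, $C^{-1}I\preceq P\preceq CI$ and

$$
E\,\|Fz+H(b\odot z\odot\varepsilon_0)\|_P^2\le(1-C^{-1})\|x\|_P^2\quad\text{for all }x,\text{ where } z=(x,Kx). \tag{1.4}
$$

If $\mathbb U\ne\mathbb R^m$, we require $K=0$.

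Without constraints, this holds when the Riccati solutions of [1], for fixed positive definite weights, stay bounded in $N$. It also holds for weakly coupled copies of a unit that satisfies (1.4).

Under Assumption 1.1, Theorem 3.1 identifies $\lim\mathcal P_N$ and the limiting law of an optimally controlled unit. The optimum is taken over all centralized nonlinear controls.

Section 4 goes further for the **isotropic plant**, defined as follows.

- The matrices $\gamma^{-1}F$ and $H$ have independent $\mathcal N(0,1/(nN))$ entries, for some $\gamma>0$. This is (1.1) with $M_1,M_2,\dots$ proportional to matrix units.
- We have $r=n$, $\sigma$ is a positive scalar, and $\mathbb U=\mathbb R^m$.
- The vectors $a,b$ have the values $a_x,b_x$ on states and $a_u,b_u$ on controls.
- The cost is $c(z)=\sum_t c_x(x_t)+\sum_t c_u(u_t)$.

We write $\delta=m/n$. The open loop may be unstable. Theorem 4.1 gives the limiting cost for all parameter values and decides when it is finite. The latter is a large-system form of the uncertainty threshold principle of Athans, Ku and Gershwin [4].

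For static convex problems with a Gaussian matrix, exact limits follow from Gordon's inequality and the convex Gaussian min–max theorem [5, 6], or from message passing [7]. Matrix-valued unknowns of fixed width are treated in [8]. In a feedback problem, the same matrix multiplies a different vector in each of a continuum of scenarios, and nonanticipativity ties the scenarios together. Those theorems do not cover this situation. The closest work on control known to us is Urbani's nonrigorous replica computation [9], for a class of problems that a logarithmic transformation makes linear.

Our main probabilistic input is the master theorem for tensor programs [10, 11]. Its operator form in Lemma 2.2 is modeled on Voiculescu's Fock-space description of Gaussian matrices [12]. We show that these operators respect the flow of information, and we use that fact to compare primal and dual control problems.

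**The inaction region.** In [1], inaction results from an $\ell_1$ term whose weights are read from a Riccati matrix. For the isotropic plant, Theorem 4.2 confirms that the limiting optimal action solves a nondifferentiable normal equation of this type. However, its weight is strictly larger than the Riccati weights whenever $a_ub_u>0$.

Section 2 sets up the limit space and states three lemmas, which are proved in the appendices. Section 3 treats the general network and Section 4 the isotropic plant. Section 5 concludes.

## 2. Notation and Preliminary Results

"W.h.p." means with probability tending to one, over the matrices, as $N\to\infty$. In particular, $\|W_l\|\le3$ w.h.p. [13]. Constants, including those in $O(\cdot)$, do not depend on $N$. We write $\overline{\rm av}_k$ for $\limsup_\kappa\kappa^{-1}\sum_{k<\kappa}$.

Extend the noises to all $k\in\mathbb Z$. Let $S$ be the forward time shift and $E_k=E[\,\cdot\,|\mathcal F_k]$, so that $E_{k+1}S=SE_k$. Put

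$$
\langle y,y'\rangle_N=\frac1{nN}E[y^\top y'],\qquad \mathcal C_N(z)=\frac1{nN}\sum_iEc(z^i).
$$

**The single-unit space.** Take independent standard Gaussian variables

$$
\varepsilon_k\in\mathbb R^d,\quad\omega_k\in\mathbb R^r,\quad G^l_{k,i},\ \hat G^l_{k,i}\in\mathbb R\qquad(k\in\mathbb Z,\ 1\le l\le l_0,\ i\in\mathbb N).
$$

Let $\mathcal A_k$ be generated by those with time index less than $k$. On this space, too, $S$ is the shift, and $E_k=E[\,\cdot\,|\mathcal A_k]$. Put $\langle y,y'\rangle=n^{-1}E[y^\top y']$ and $\mathcal C(z)=n^{-1}Ec(z)$.

Parity refers to a simultaneous sign change of all the Gaussian variables. Let $\mathcal H$ be the space of odd square-integrable variables, and $\mathcal H_k$ its $\mathcal A_k$-measurable part. Let $\mathcal G_l$ and $\hat{\mathcal G}_l$ be the closed linear spans of the $G^l_{k,i}$ and of the $\hat G^l_{k,i}$, with orthogonal projections $\Pi_l$ and $\hat\Pi_l$. For vectors, these notions apply entrywise.

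For an $\mathbb R^n$-valued $y\in\mathcal H_1$, define the *forecast revisions* $R_jy=(E_1-E_0)S^jy$, $j\ge0$. We write

$$
y\sqsubseteq y'\quad\text{if}\quad \operatorname{Cov}(R_0y,\dots,R_jy)\preceq\operatorname{Cov}(R_0y',\dots,R_jy')\ \text{ for every } j.
$$

**Large Gaussian matrices.** Each scalar noise component, listed over the units, is a standard Gaussian vector in $\mathbb R^N$. An *odd expression* is built from these vectors by finitely many operations of two kinds:

- applying an odd polynomial entrywise to odd expressions;
- multiplying an odd expression by some $W\in\{W_l,W_l^\top\}$.

An *expression* is any polynomial in odd expressions. The value of an expression $y$ at size $N$ is $y^N$.

**Proposition 2.1** ([10, Thm. 2.10]; convergence in mean from [11]). *Assign to each expression a random variable, denoted by the same letter, by the following rules. Noise components are independent standard Gaussians, polynomials act pointwise, and*

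$$
Wy=\widehat Wy+\sum_{y'}y'\,E\big[\partial y/\partial(\widehat{W^\top}y')\big],
$$

*where the sum runs over the subexpressions $W^\top y'$ of $y$. The variables $\widehat Wy$ are centered and jointly Gaussian, with $E[\widehat Wy\,\widehat Wy']=E[yy']$. The families belonging to distinct $W$, with transposes counted as distinct, are independent of each other and of the noises.*

*If $f$ is smooth and its derivatives of all orders are polynomially bounded, then*

$$
\frac1N\sum_{i=1}^Nf(y^N_{1,i},\dots,y^N_{q,i})\to Ef(y_1,\dots,y_q)\quad\text{in }L^1. \tag{2.1}
$$

Call $f$ *pseudo-Lipschitz* if $|f(t)-f(t')|\le C(1+\|t\|_2+\|t'\|_2)\|t-t'\|_2$. Mollification at scale $\eta$ changes such an $f$ by $O(\eta)(1+\|t\|_2)$, so (2.1) extends to it. After averaging over the noises, the convergence holds in probability over the matrices.

**Lemma 2.2.** *The variables of Proposition 2.1 can be realized on the single-unit space so that the following hold.*

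1. *Expressions in the noises before time $k$ are dense in $L^2(\mathcal A_k)$, within each parity. Shifting the noises in an expression corresponds to $S$.*
2. *On $\mathcal H$, $W_l$ acts as $\mathcal U_l+\mathcal V_l^*$, and $W_l^\top$ acts as its adjoint. Here $\mathcal U_l$ and $\mathcal V_l$ are isometries of $\mathcal H$ onto $\mathcal G_l$ and $\hat{\mathcal G}_l$ that commute with $S$ and with every $E_k$.*
3. *For every expression $y$, the variable $E_ky$ is represented by an expression in the noises before time $k$, and $\|E_k(y^N)-(E_ky)^N\|_N\to0$ in probability.*

Through item 2, the matrices $F,H,\sigma$ become bounded operators on the single-unit space. We keep their names.

**Two auxiliary lemmas.** Let $\mathscr C$ be the class of even, $\mu$-strongly convex functions on $\mathbb R$ of at most quadratic growth. For $\rho,\beta\ge0$ and a standard Gaussian $G$, put

$$
(\mathsf R_{\rho,\beta}\phi)(t)=\inf\Big\{E\big[\phi(t+\eta)+\tfrac\rho2\eta^2-\beta\eta G\big]:\ \eta\in L^2(G),\ E\eta=0\Big\}. \tag{2.2}
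$$

**Lemma 2.3.** *Let $\phi\in\mathscr C$. Then $\mathsf R_{\rho,\beta}\phi\in\mathscr C$, and this function is differentiable if $\beta>0$.*

*Let $z,\zeta$ be square-integrable scalars with $\zeta\in\partial\phi(z)$. Let $\bar z,\bar\zeta$ be their conditional means given a $\sigma$-field independent of $G$. If $\zeta-\bar\zeta=\beta G-\rho(z-\bar z)$, then*

$$
\bar\zeta\in\partial(\mathsf R_{\rho,\beta}\phi)(\bar z),\qquad z=\psi(\bar\zeta+\rho\bar z+\beta G),
$$

*where $\psi=(\partial\phi+\rho\,{\rm id})^{-1}$ is nondecreasing, Lipschitz and onto.*

**Lemma 2.4.** *For the isotropic plant, there are $J$ and $C$ such that $\sum_{j<J}A^jBB^\top(A^\top)^j\succeq C^{-1}I$ w.h.p.*

*For fixed $q_x,q_u>0$, the classical Riccati matrix $P$ of $(A,B,q_xI,q_uI)$ and its gain are bounded w.h.p. Moreover, the columns $h_i$ of $H$ satisfy $\max_i|h_i^\top Ph_i-\operatorname{tr}P/(nN)|\to0$ in probability.*

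## 3. The Optimal Solution

Call $(z,v)$ an *admissible pair* if $z=(x,u)\in\mathcal H_0$, $u\in\mathbb U$, and $v\ge s(z)$ is even, square integrable and $\mathcal A_0$-measurable. Put $\xi=(z,v\odot\varepsilon_0,\omega_0)$. Let $\mathcal P^*$ be the infimum of $\mathcal C(z)$ over admissible pairs and over $g_l,e_l\in\mathcal H_1$ such that

$$
Sx=M_0\xi+\sum_{l=1}^{l_0}(g_l+e_l),\qquad g_l\in\mathcal G_l,\qquad M_l\xi\sqsubseteq g_l,\qquad e_l\sqsubseteq\hat\Pi_lM_l\xi. \tag{3.1}
$$

Thus the unit receives a Gaussian input $g_l$ that is at least as variable as its own output. It may add a correction $e_l$, but only to the extent that it correlates its output with a second Gaussian signal.

**Theorem 3.1.** *Under Assumption 1.1, the network (1.1) with the cost (1.3) has the following properties.*

**I.** *$\mathcal P^*$ is finite and $\mathcal P_N\to\mathcal P^*$ in probability. The limit is the same if only state feedback laws are admitted.*

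**II.** *Problem (3.1) has a minimizer $z$. The law of the process $(S^kz)_{k\in\mathbb Z}$ is the same for all minimizers.*

**III.** *Let a sequence of controls be asymptotically optimal, meaning that $J_N(u)\to\mathcal P^*$ in probability. Then, for every $j$ and every pseudo-Lipschitz $f$,*

$$
\overline{\rm av}_k\Big|\frac1N\sum_iEf(z^i_k,\dots,z^i_{k+j})-Ef(z,Sz,\dots,S^jz)\Big|\to0\quad\text{in probability.}
$$

*Proof of part (I).* **Step 1: a convex problem in the limit.** Consider the minimization of $\mathcal C(z)$ over admissible pairs subject to

$$
\mathcal R(z,v):=Fz+H(v\odot\varepsilon_0)+\sigma\omega_0-Sx=0. \tag{3.2}
$$

For an $\mathbb R^n$-valued $p\in\mathcal H_0$, define

$$
\zeta=(p,0)-F^\top E_0Sp,\qquad \nu=E_0[\varepsilon_0\odot H^\top Sp]. \tag{3.3}
$$

Both are bounded linear functions of $p$, and

$$
\langle Sp,\mathcal R(z,v)\rangle=-\langle\zeta,z\rangle+\langle\nu,v\rangle+\langle Sp,\sigma\omega_0\rangle.
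$$

Let $h(\zeta,\nu)$ be the minimum of $c(t)+(\nu^+)^\top s(t)-\zeta^\top t$ over $t\in\mathbb R^n\times\mathbb U$, and let $\hat z(\zeta,\nu)$ be the minimizer. By strong convexity, $\hat z$ is Lipschitz and $h$ is pseudo-Lipschitz. Also, $\hat z$ is odd in $\zeta$. With $D(p)=n^{-1}Eh(\zeta,\nu)+\langle Sp,\sigma\omega_0\rangle$, we obtain

$$
\mathcal C(z)+\langle Sp,\mathcal R(z,v)\rangle\ \ge\ D(p)+\tfrac\mu2\|z-\hat z(\zeta,\nu)\|^2-\|\nu^-\|\,\|v\|. \tag{3.4}
$$

The same definitions and inequality apply at size $N$, without parity restrictions.

At size $N$, let $y$ be $\mathcal F_1$-measurable with $\|y\|_N\le1$. Consider the map

$$
x\mapsto S^{-1}\big(Fz+H(s(z)\odot\varepsilon_0)+\sigma\omega_0-y\big),\qquad z=(x,Kx).
$$

Since $|s(z)-s(z')|\le b\odot|z-z'|$, inequality (1.4) makes this map a contraction of $L^2(\mathcal F_0)$ in the $P$-norm. Its fixed point has bounded norm and satisfies $\mathcal R(z,s(z))=y$. Taking $y=-Sp/\|p\|_N$ in (3.4), or $y=0$ if $p=0$, gives

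$$
D(p)+\|p\|\le C(1+\|\nu^-\|) \tag{3.5}
$$

at size $N$, w.h.p. By (2.1) and Lemma 2.2, inequality (3.5) holds in the limit when $p$ is an odd expression in past noises. By density it holds for all $p\in\mathcal H_0$.

The dual function of (3.2) equals $D(p)$ if $\nu\ge0$ and $-\infty$ otherwise. It is concave and upper semicontinuous. By (3.5), it attains a finite maximum at some $p$.

To see that there is no duality gap, note that $v\odot\varepsilon_0$ is orthogonal to every $\mathcal G_l$ and $\hat{\mathcal G}_l$. Hence

$$
\|H(v\odot\varepsilon_0)\|^2=\sum_t w_t\|v_t\|^2,
$$

where $w_t$ is the sum over $l\ge0$ of the squared lengths of column $d+t$ of $M_l$. If $w_t=0$, we may set $v_t=s_t(z)$. Bounds on $\mathcal C(z)$ and $\mathcal R(z,v)$ then bound $(z,v)$. By weak compactness, the proper convex function $y\mapsto\inf\{\mathcal C(z):\mathcal R(z,v)=y\}$ is lower semicontinuous, and its finite values are attained.

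The Fenchel–Moreau theorem now yields a minimizer $(z,v)$ of (3.2) with $\mathcal C(z)=D(p)$. By (3.4), $z=\hat z(\zeta,\nu)$, and every admissible pair satisfies

$$
\mathcal C(z')+\langle Sp,\mathcal R(z',v')\rangle\ge\mathcal C(z)+\tfrac\mu2\|z'-z\|^2. \tag{3.6}
$$

We fix $z,v,p,\zeta,\nu$ from now on.

**Step 2: lower bound at size $N$.** Let $0<\eta<1$. Choose expressions $\tilde z,\tilde v,\tilde p$ in past noises, of the right parities, within $\eta$ of $z,v,p$. Compute $\zeta_N,\nu_N$ from $\tilde p^N$ by (3.3), and put

$$
z^\circ=\hat z(\zeta_N,\nu_N),\qquad v^\circ=\max\{\tilde v^N,s(z^\circ)\}.
$$

By (2.1) and Lemma 2.2, each of the following is $O(\eta)$ w.h.p.:

$$
D(\tilde p^N)-\mathcal C(z),\quad \mathcal C_N(z^\circ)-\mathcal C(z),\quad\|\nu_N^-\|_N,\quad\|z^\circ-\tilde z^N\|_N,\quad\|\mathcal R(z^\circ,v^\circ)\|_N.
$$

For any control, the computation leading to (3.4), made at time $k$, gives

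$$
\mathcal C_N(z_k)+\langle S^{k+1}\tilde p^N,x_{k+1}\rangle_N-\langle S^k\tilde p^N,x_k\rangle_N\ge\mathcal C(z)-O(\eta)+\tfrac\mu4\|z_k-S^kz^\circ\|_N^2.
$$

Here half of the quadratic term has absorbed $\|\nu_N^-\|_N\|s(z_k)\|_N$, up to $O(\eta)$. If $J_N(u)<\infty$, then $\|x_\kappa\|_N=o(\kappa)$. Summing over $k$ therefore yields

$$
J_N(u)\ge\mathcal C(z)-O(\eta)+\tfrac\mu4\,\overline{\rm av}_k\|z_k-S^kz^\circ\|_N^2. \tag{3.7}
$$

**Step 3: upper bound at size $N$.** Relax (1.2) by letting the controller replace $s(z_k)$ with any $v_k\ge s(z_k)$. For convex $V$, the function $EV(Fz+H(v\odot\varepsilon_0)+\sigma\omega_0)$ is convex in $(z,v)$ and even in each entry of $v$. It is thus nondecreasing on $v\ge0$. By backward induction, the relaxed and original finite-horizon problems with a convex quadratic terminal cost have the same convex value functions. Independent randomization does not lower them.

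In the relaxed problem, start from any $x$ and use

$$
u_k=S^ku^\circ+K(x_k-S^kx^\circ),\qquad v_k=S^kv^\circ+s(z_k)-s(S^kz^\circ).
$$

The noises of negative times serve as randomization. By (1.4), for some $\lambda<1$,

$$
\|x_k-S^kx^\circ\|_N\le C\lambda^k(1+\|x\|_N)+O(\eta).
$$

The cost of $T$ stages is therefore at most $T(\mathcal C(z)+O(\eta))+C_1(1+\|x\|_N^2)$. For large $T$, we also have $\|x_T\|_N^2\le C+\frac12\|x\|_N^2$.

With the terminal cost $2C_1\|x_T\|_N^2$, the optimal $T$-stage value of the original problem is thus at most

$$
T(\mathcal C(z)+O(\eta))+C_2+2C_1\|x\|_N^2.
$$

Repeat its optimal feedback periodically. The quadratic terms telescope, and the long-run cost is at most $\mathcal C(z)+O(\eta)+C_2/T$. Together with (3.7), this proves $\mathcal P_N\to\mathcal C(z)$.

**Step 4: identification.** The pair $(z,v)$ is feasible for (3.1) with $g_l=\mathcal U_lM_l\xi$ and $e_l=\mathcal V_l^*M_l\xi$. Indeed, $\hat\Pi_l=\mathcal V_l\mathcal V_l^*$, and the isometries preserve the covariances of revisions. Hence $\mathcal P^*\le\mathcal C(z)$.

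For the converse, associate with $y\in\mathcal H_1$ the Hilbert–Schmidt operator

$$
T_y:\ell^2(\mathbb N_0;\mathbb R^n)\to\mathcal H_1\ominus\mathcal H_0,\qquad T_y\alpha=\sum_j\alpha_j^\top R_jy.
$$

The martingale decomposition of $y$ gives $n\langle y,y'\rangle=\operatorname{tr}(T_yT_{y'}^*)$. Let $[y,y']$ be $n^{-1}$ times the trace norm of $T_yT_{y'}^*$, so that $|\langle y,y'\rangle|\le[y,y']$. The relation $y\sqsubseteq y'$ means that $T_y$ is a contraction times $T_{y'}$. Therefore $[\cdot,\cdot]$ is monotone for $\sqsubseteq$ in each argument.

Take any feasible point $(z',v',g_l,e_l)$ of (3.1). Put $y_l=M_l\xi'$ and $q=Sp$. We may rotate finitely many indices $i$ of each family $G^l_{k,i}$ and $\hat G^l_{k,i}$, using the same rotation at all times. Composing the feasible point with such a transformation preserves feasibility and the law of its process. We leave $q$ unchanged.

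The rotation of $G^l$ multiplies $T_{g_l}$ on the left by an orthogonal operator. The rotation of $\hat G^l$ does the same to $T_{\hat\Pi_ly_l}$. By the singular value decomposition of finite-dimensional compressions, for each $\eta>0$ the rotations can be chosen so that

$$
\langle q,g_l\rangle\ge[\Pi_lq,g_l]-\eta\ge[\mathcal U_l^*q,y_l]-\eta\ge\langle q,\mathcal U_ly_l\rangle-\eta,
$$

$$
-\langle q,\mathcal V_l^*y_l\rangle\ge[\mathcal V_lq,\hat\Pi_ly_l]-\eta\ge[q,e_l]-\eta\ge-\langle q,e_l\rangle-\eta.
$$

Since $\mathcal R(z',v')=\sum_l(\mathcal U_ly_l-g_l+\mathcal V_l^*y_l-e_l)$, we get $\langle Sp,\mathcal R(z',v')\rangle\le2l_0\eta$. By (3.6), the rotated point satisfies

$$
\mathcal C(z')+2l_0\eta\ge\mathcal C(z)+\tfrac\mu2\|z'-z\|^2. \tag{3.8}
$$

Hence $\mathcal P^*=\mathcal C(z)$. ∎

*Proof of part (II).* Step 4 shows that $z$ is a minimizer. By (3.8), any other minimizer has rotated copies converging to $z$ in $L^2$. These copies all have the same process law. ∎

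*Proof of part (III).* By (3.7), $\overline{\rm av}_k\|z_k-S^k\tilde z^N\|_N^2=O(\eta)$ w.h.p. Apply (2.1) to $\tilde z,\dots,S^j\tilde z$, use the Cauchy–Schwarz inequality, and let $\eta\downarrow0$. ∎

## 4. The isotropic plant and the inaction region

Let $(G_j,\hat G_j)_{j\ge0}$ be independent standard Gaussian scalars. The index $j$ measures how long ago the information arrived. Write $y^{(j)}=E[y\,|\,G_i,\hat G_i,\ i\ge j]$ and $\Delta_jy=y^{(j)}-y^{(j+1)}$.

The unknowns are numbers $\tau_j$ and an odd square-integrable pair $Z=(X,U)$, where $X$ is a function of $(G,\hat G)$ and $U$ is a function of $\hat G$. Pairs carry the norm $\|Z\|^2=EX^2+\delta EU^2$. Consider the convex program

$$
\begin{aligned}
\text{minimize}\quad&Ec_x(X)+\delta\,Ec_u(U)\\
\text{subject to}\quad&\Delta_0X=\tau_0G_0,\qquad\tau_0\ge(\sigma^2+\|s(Z)\|^2)^{1/2},\\
&\|\Delta_{j+1}X-\tau_{j+1}G_{j+1}\|_{L^2}\le\gamma E[(X+\delta U)\hat G_j],\\
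&\tau_{j+1}\ge\gamma\|\Delta_jZ\|\qquad(j\ge0).
\end{aligned} \tag{4.1}
$$

We abbreviate $e_j=\Delta_jX-\tau_jG_j$ and $\chi_j=\gamma E[(X+\delta U)\hat G_j]$. For $q_x,q_u\ge0$, let $\mathcal Q(q_x,q_u)$ be the value of (4.1) when $a=b=0$, $\sigma=1$, $c_x(t)=q_xt^2$ and $c_u(t)=q_ut^2$.

**Theorem 4.1.** *For every isotropic plant, $\mathcal P_N$ converges in probability to the value of (4.1), which is $+\infty$ when the program is infeasible. The limit is finite if and only if*

$$
\mathcal Q(b_x^2,b_u^2)<1.
$$

*In that case Assumption 1.1 holds and the minimizer $Z$ is unique. Each state coordinate in Theorem 3.1 has the law of $X$, and each control coordinate has the law of $U$.*

*Proof.* Suppose first that Assumption 1.1 holds, and take $z,v,p$ from Section 3. On the single-unit space, write $y^{(j)}=E_{-j}y$ and $\Delta_j=E_{-j}-E_{-j-1}$.

Collecting the blocks in Lemma 2.2 gives

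$$
F=\gamma(\mathcal U+\mathcal V^*),\qquad H(v\odot\varepsilon_0)=\mathcal U_H(v\odot\varepsilon_0).
$$

Each of $\mathcal Uy$, $\mathcal Vy$ and $\mathcal U_Hy$ has independent $\mathcal N(0,\|y\|^2)$ entries, and the three families are independent. Let $\mathcal Z$ be the closed space of vectors $\mathcal U_H(v'\odot\varepsilon_0)+t\omega_0$, with $t\in\mathbb R$ and $v'$ even in $L^2(\mathcal A_0)$.

**Frames.** A *frame* is a choice of unit vectors $w\in\mathcal Z$, $y_j\in\Delta_j\mathcal H^d$ and $f_j\in\Delta_j\mathcal H^n$. It defines

$$
G_0=S^{-1}w,\qquad G_{j+1}=S^{-1}\mathcal Uy_j,\qquad\hat G_j=\mathcal Vf_j.
$$

In each coordinate these are independent standard Gaussians, and those of index $j$ lie in $\Delta_j\mathcal H$. Substituting them coordinatewise into $X$ and $U$ defines an isometry $\iota$ into $\mathcal H_0$, which commutes with $\Delta_j$.

The adjoint $\iota^*$ takes conditional expectations and then averages over coordinates of the same kind. By Jensen's inequality, it increases neither the cost nor $\|s(\cdot)\|$. It strictly decreases the cost outside the range of $\iota$. Below, the direction of a zero vector is chosen arbitrarily.

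The *primal frame* has $w$, $y_j$ and $f_j$ along $H(v\odot\varepsilon_0)+\sigma\omega_0$, $\Delta_jz$ and $\mathcal V^*\Delta_jz$. In this frame, (3.2) reads

$$
\Delta_0x=\tau_0G_0,\qquad \Delta_{j+1}x-\tau_{j+1}G_{j+1}=\chi_jS^{-1}f_j, \tag{4.2}
$$

with $\tau_0^2=\sigma^2+\|v\|^2$, $\tau_{j+1}=\gamma\|\Delta_jz\|$ and $\chi_j=\gamma\langle z,\hat G_j\rangle\ge0$. Hence $Z=\iota^*z$ is feasible for (4.1), at a cost of at most $\mathcal C(z)$.

For the *dual frame*, put $\pi_j=\Delta_jSp$. Take $w$ along the projection of $Sp$ on $\mathcal Z$, $y_j$ along $\mathcal U^*\pi_j$, and $f_j$ along $-\pi_j$. Call the lengths of these three vectors $\theta_0$, $\theta_{j+1}$ and $\beta_j$. For any feasible point of (4.1), with image $z'$ in this frame,

$$
\begin{aligned}
\langle Sp,\mathcal R(z',s(z'))\rangle={}&\big\{\langle Sp,H(s(z')\odot\varepsilon_0)+\sigma\omega_0\rangle-\theta_0\tau_0\big\}\\
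&+\sum_{j\ge0}\big\{\gamma\langle\mathcal U^*\pi_j,\Delta_jz'\rangle-\theta_{j+1}\tau_{j+1}\big\}\\
&+\sum_{j\ge0}\big\{-\langle\Delta_{j+1}p,\iota e_{j+1}\rangle-\beta_j\chi_j\big\}.
\end{aligned} \tag{4.3}
$$

Every brace is nonpositive, by the constraints and the Cauchy–Schwarz inequality. By (3.6), the value of (4.1) is $\mathcal C(z)$, its minimizer is unique, and $z=\iota Z$ in the dual frame. Equality in Jensen's inequality gives $z=\iota Z$ in the primal frame as well.

**The threshold.** When $a=b=0$, Lemma 2.4 gives Assumption 1.1. For $\sigma=1$ and positive quadratic weights, the classical optimal cost is $\operatorname{tr}P/(nN)$. Consequently,

$$
\operatorname{tr}P/(nN)\to\mathcal Q(q_x,q_u),\qquad \max_i|h_i^\top Ph_i-\mathcal Q(q_x,q_u)|\to0 \tag{4.4}
$$

in probability.

Return to general $a,b$, and take the matrix $P$ for the weights $(b_x^2+\epsilon,b_u^2+\epsilon)$. Since $\mathcal Q$ is an infimum of nondecreasing linear functions, its value at these weights decreases to $\mathcal Q(b_x^2,b_u^2)$ as $\epsilon\downarrow0$. The Riccati equation says that

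$$
\sum_i(b_i^2+\epsilon)z_i^2+\|Fz\|_P^2\ge\|x\|_P^2\qquad\text{for all }z=(x,u), \tag{4.5}
$$

with equality at $u=Kx$.

If $\mathcal Q(b_x^2,b_u^2)<1$, then for small $\epsilon$ all $h_i^\top Ph_i\le1$ w.h.p. Equality in (4.5) then gives (1.4).

Suppose instead that $\mathcal Q(b_x^2,b_u^2)\ge1$. For a feasible point of (4.1), $Z/\tau_0$ is feasible for the program that defines $\mathcal Q$. This would give $\tau_0^2\le\|b\odot Z\|^2\le\tau_0^2-\sigma^2$, so (4.1) is infeasible. For every control, (4.4) and (4.5) give, w.h.p.,

$$
2\epsilon\|z_k\|_N^2+\langle x_{k+1},Px_{k+1}\rangle_N-\langle x_k,Px_k\rangle_N\ge\sigma^2/2.
$$

A finite cost implies $\liminf_\kappa\|x_\kappa\|_N^2/\kappa=0$. Hence $\overline{\rm av}_k\|z_k\|_N^2\ge\sigma^2/(4\epsilon)$. Since $\epsilon$ is arbitrary, $\mathcal P_N\to\infty$. ∎

We turn to the control law. Let $Z$ be the minimizer, with $\tau_{j+1}=\gamma\|\Delta_jZ\|$ as in (4.2). The following are the Lagrange conditions for (4.1).

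A *multiplier* is an odd $Y\in L^2(G,\hat G)$, together with nonnegative numbers $\lambda_j$ and $\rho_j$, such that

$$
\begin{gathered}
\Delta_jY=-\lambda_je_j\ \ (j\ge1),\qquad E[YG_j]=\rho_j\tau_j\ \ (j\ge0),\\
\Xi:=(Y,0)+\sum_{j\ge0}\big(\gamma\beta_j(\hat G_j,\hat G_j)-\gamma^2\rho_{j+1}\Delta_jZ\big)\in\partial\phi_0(Z).
\end{gathered} \tag{4.6}
$$

Here $\beta_j=\lambda_{j+1}\chi_j$, the series converges in $L^2$, and $\phi_0=(\phi_0^x,\phi_0^u)$ acts componentwise, with

$$
\phi_0^x(t)=c_x(t)+\tfrac{\rho_0}2(a_x+b_x|t|)^2,\qquad\phi_0^u(t)=c_u(t)+\tfrac{\rho_0}2(a_u+b_u|t|)^2.
$$

A multiplier determines scalar stage costs by

$$
\begin{aligned}
\phi^u_{j+1}&=\mathsf R_{\gamma^2\rho_{j+1},\,\gamma\beta_j}\,\phi^u_j\quad(j\ge0),\qquad \phi_1^x(t)=E\phi_0^x(t+\tau_0G_0),\\
\phi^x_{j+1}&=\mathsf R_{\gamma^2\rho_{j+1}+\lambda_j,\ (\gamma^2\beta_j^2+\lambda_j^2\tau_j^2)^{1/2}}\,\phi^x_j\quad(j\ge1).
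\end{aligned} \tag{4.7}
$$

These functions depend neither on $N$ nor on the realized matrices. Let $\mathsf u_T(x)$ be the first action of the deterministic convex problem

$$
\min\ \sum_{j=0}^T\Big(\sum_i\phi^x_j(x_{j,i})+\sum_i\phi^u_j(u_{j,i})\Big),\qquad x_0=x,\quad x_{j+1}=Ax_j+Bu_j. \tag{4.8}
$$

**Theorem 4.2.** *Consider an isotropic plant with $\mathcal Q(b_x^2,b_u^2)<1$.*

**I.** *All $\tau_j$ and $\chi_j$ are positive, and a multiplier exists.*

**II.** *For any multiplier there are numbers $\epsilon_T\to0$ such that every asymptotically optimal sequence of controls satisfies, for each $T$,*

$$
\overline{\rm av}_k\|u_k-\mathsf u_T(x_k)\|_N^2\le\epsilon_T\quad\text{w.h.p.}
$$

**III.** *Let $c_x(t)=q_xt^2$ and $c_u(t)=q_ut^2$, and take any multiplier. Then $\rho_0>0$. With $p_1$ the first-step costate of (4.8),*

$$
\mathsf u_T(x)_i=-\operatorname{sign}\big((B^\top p_1)_i\big)\,\frac{\big(|(B^\top p_1)_i|-\rho_0a_ub_u\big)^+}{2q_u+\rho_0b_u^2}. \tag{4.9}
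$$

*If $a_ub_u=0$, then $\Pr(U=0)=0$. If $a_ub_u>0$, then $0<\Pr(U=0)<1$.*

*In the latter case, let $L$ be the minimal positive semidefinite solution of the undiscounted Riccati equation of [1]. There is $\epsilon>0$ such that, w.h.p., every inaction weight $2a_ub_u\,h_i^\top Lh_i$ of [1] is at most $\rho_0a_ub_u-\epsilon$.*

*Proof of part (I).* Use the dual frame. At the minimizer, every brace in (4.3) vanishes.

The first brace shows that the projection of $Sp$ on $\mathcal Z$ is $\rho_0(H(s(z)\odot\varepsilon_0)+\sigma\omega_0)$, where $\rho_0=\theta_0/\tau_0$. By (3.3), $\nu=\rho_0s(z)$. Since $z=\hat z(\zeta,\nu)$, we obtain $\zeta\in\partial\phi_0(z)$.

If $\tau_{j+1}>0$, the second brace gives $\mathcal U^*\pi_j=\gamma\rho_{j+1}\Delta_jz$, with $\rho_{j+1}=\theta_{j+1}/\tau_{j+1}$. Since $\mathcal V\pi_j=-\beta_j\hat G_j$,

$$
\Delta_j\zeta=(\Delta_jp,0)+\gamma\beta_j\hat G_j-\gamma^2\rho_{j+1}\Delta_jz. \tag{4.10}
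$$

If $j\ge1$ and $\chi_{j-1}>0$, the third brace gives

$$
\Delta_jp=-\lambda_j(\Delta_jx-\tau_jG_j),\qquad\lambda_j=\beta_{j-1}/\chi_{j-1}. \tag{4.11}
$$

Finally, (3.3) and the relation $Fz^{(j)}=Sx^{(j+1)}$ give

$$
\langle\zeta^{(j)},z^{(j)}\rangle=\langle\Delta_jp,\Delta_jx\rangle. \tag{4.12}
$$

We prove by induction on $j$ that

$$
\tau_{j+1}>0,\qquad\chi_i>0\ \ (i<j),\qquad\zeta^{(j)}\in\partial\phi_j(z^{(j)}).
$$

This holds at $j=0$, since $\tau_1\ge\gamma\tau_0>0$. Suppose it holds at $j$.

By (4.10) and (4.11), Lemma 2.3 applies to each coordinate and gives $\zeta^{(j+1)}\in\partial\phi_{j+1}(z^{(j+1)})$. The state coordinates at $j=0$ need a separate argument. There $x=x^{(1)}+\tau_0G_0$ has a conditional density, so the inclusion follows by differentiating $\phi^x_1$ under the expectation.

The lemma also shows that each coordinate of $z^{(j)}$ is nondecreasing in its own $\hat G_j$. If $\beta_j=0$, it does not depend on that variable. If $\beta_j>0$, the control coordinates do. Thus $\chi_j>0$ exactly when $\beta_j>0$.

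Since $\phi_{j+1}$ is even and strongly convex, (4.12) gives

$$
\mu\|z^{(j+1)}\|^2\le\langle\Delta_{j+1}p,\Delta_{j+1}x\rangle. \tag{4.13}
$$

If $\beta_j=0$, then $\Delta_{j+1}p=0$, so $z^{(j+1)}=0$. But $\chi_j=0$ forces $\Delta_{j+1}x=\tau_{j+1}G_{j+1}\ne0$. Hence $\beta_j$ and $\chi_j$ are positive, and $\phi_{j+1}$ is differentiable.

If $\tau_{j+2}=0$, then $\Delta_{j+1}z=0$. By (4.13), $z^{(j+1)}=0$, and therefore $\zeta^{(j+1)}=0$. The vectors $\bar p_i=E_0S^ip$ then satisfy $\bar p_i=A^\top\bar p_{i+1}$ and $B^\top\bar p_{i+1}=0$ for $i\ge j+1$. The Gramian inequality of Lemma 2.4 passes to the limit by (2.1) and density. It gives $\bar p_{j+1+J}=0$, and so $\bar p_{j+1}=0$. This contradicts $\beta_j>0$ and completes the induction.

Put $Y=\iota^*p$ and apply $\iota^*$ to (4.10) and (4.11). Subdifferentials are intervals, so $\iota^*\zeta\in\partial\phi_0(Z)$. This proves (4.6). ∎

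*Proof of part (II).* Take any multiplier and use the primal frame. By (4.2), $\mathcal VS\iota e_{j+1}=\chi_j\hat G_j$.

The projection of $\iota e_{j+1}$ on the linear span of the Gaussian variables is a combination of $G_{j+1}$ and the state part of $\hat G_{j+1}$. The latter is orthogonal to the range of $\mathcal U$. Hence $\mathcal U^*S\iota e_{j+1}=E[e_{j+1}G_{j+1}]\,y_j$. For $p'=\iota Y$, these two identities give

$$
F^\top\Delta_jSp'=\gamma^2\rho_{j+1}\Delta_jz-\gamma\beta_j\hat G_j.
$$

Thus the vector $\zeta'$ associated with $p'$ by (3.3) is $\iota\Xi$. As in part (I), Lemma 2.3 gives $\Xi^{(j)}\in\partial\phi_j(Z^{(j)})$ and $\beta_j>0$ for all $j$.

Consequently, the forecasts $\bar z_j=E_0S^jz$, $\bar p_j=E_0S^jp'$ and $\bar\zeta_j=E_0S^j\zeta'$ satisfy

$$
\bar x_{j+1}=F\bar z_j,\qquad\bar\zeta_j=(\bar p_j,0)-F^\top\bar p_{j+1}\in\partial\phi_j(\bar z_j). \tag{4.14}
$$

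Moreover, $\|\bar p_j\|=\|Y^{(j)}\|_{L^2}\to0$.

Relations (4.14), with terminal costate $p_{T+1}=0$, are the optimality conditions of (4.8). The solution of (4.8) and its costates have norms at most $C_T(1+\|x\|_N)$. This follows by comparison with the zero control and from the linear growth of $\partial\phi_j$.

Approximate the forecasts up to time $T+1$ within $\eta$ by expressions in past noises, and evaluate these at size $N$. Replace each coordinate pair of $(\bar z_j,\bar\zeta_j)$ by the point of the graph of $\partial\phi_j$ that has the same sum. This is a Lipschitz operation. By (2.1), w.h.p. the inclusions in (4.14) now hold exactly and the equations hold up to $O(\eta)$.

Shift these vectors to time $k$. Let $\mathrm d$ denote their difference from the solution of (4.8) at $x=x_k$. Strong monotonicity and summation by parts give

$$
\begin{aligned}
\mu\sum_{j\le T}\|\mathrm dz_j\|_N^2&\le\sum_{j\le T}\langle\mathrm d\zeta_j,\mathrm dz_j\rangle_N\\
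&\le C\|\bar p_{T+1}\|\,\|\mathrm dz_T\|_N+C_T(1+\|x_k\|_N)(\eta+\|\mathrm dx_0\|_N).
\end{aligned}
$$

By (3.7), the averaged squared distance from $z_k$ to the shifted approximation of $\bar z_0=z$ is $O(\eta)$ w.h.p. Hence

$$
\overline{\rm av}_k\|u_k-\mathsf u_T(x_k)\|_N^2\le C\|\bar p_{T+1}\|^2+C_T\sqrt\eta,
$$

with $C$ independent of $T$. Choose $\eta$ so that the last term is at most $1/(T+1)$. ∎

*Proof of part (III).* Formula (4.9) solves $-(B^\top p_1)_i\in\partial\phi_0^u(u_i)$. Identity (4.12) for $p'$, at $j=0$, reads

$$
\rho_0\tau_0^2=(2q_x+\rho_0b_x^2)EX^2+\delta(2q_u+\rho_0b_u^2)EU^2+\rho_0\big(a_xb_xE|X|+\delta a_ub_uE|U|\big). \tag{4.15}
$$

In particular, $\rho_0>0$.

By Lemma 2.3, there is a variable $y$, independent of $\hat G_0$, such that

$$
U=0\iff|y+\gamma\beta_0\hat G_0|\le\rho_0a_ub_u.
$$

Since $\beta_0>0$, the statements on $\Pr(U=0)$ follow.

Let $a_ub_u>0$ and $t=\rho_0/2$. The last term of (4.15) is positive, and $Z/\tau_0$ is feasible for the program that defines $\mathcal Q$. Therefore

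$$
t':=\mathcal Q(q_x+tb_x^2,\,q_u+tb_u^2)<t.
$$

Let $P$ be the classical Riccati matrix for these weights. By (4.4), all $h_i^\top Ph_i\le(t+t')/2$ w.h.p. The Riccati map of [1] is the monotone map given by

$$
x^\top{\rm Ric}(P)x=\min_u\Big\{q_x\|x\|_2^2+q_u\|u\|_2^2+\|Fz\|_P^2+\sum_ib_i^2z_i^2\,h_i^\top Ph_i\Big\}.
$$

Hence ${\rm Ric}(P)\preceq P$. Its iterates from zero stay below $P$ and increase to $L$. Thus $2h_i^\top Lh_i\le t+t'<\rho_0$. ∎

**Remark 4.3.** Part II is a certainty equivalence principle with modified costs. The present action keeps the kink that produces inaction, while all future stages are priced by differentiable functions. It is known that modified costs can make predictive control optimal when they are built from the optimal value function [14]. Here they are computed from a scalar problem. The construction is analogous to the generalized TAP free energy of spin glasses [15], which also absorbs fluctuations into a function of the mean.

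Part II identifies the optimal action on the states that optimal controls visit. It does not assert that $\mathsf u_T$ is optimal at every state, nor does it bound the long-run cost of the loop closed by $\mathsf u_T$ alone.

## 5. Conclusion

For uniformly stabilizable CSVIU networks with Gaussian couplings and aligned Gaussian noise, the optimal long-run cost converges to the value of a single-unit problem. The random matrices enter that problem only through covariance inequalities between forecast revisions. For the isotropic plant, the reduction yields a scalar convex program, a sharp uncertainty threshold, the optimal action along optimal trajectories, and the limiting probability of inaction.

The results are asymptotic and come without a rate in $N$. Misaligned noise, which can destroy convexity, is not covered. Neither are the discounted and counter-discounted criteria of [1].

## Appendix A. Proof of Lemma 2.2

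Temporarily adjoin an independent copy of every noise component. For a set $I$ of components, let $\mathcal H_I$ be the $L^2$ closure of the odd expressions in $I$. The maps $\widehat W$ preserve inner products, so they extend to linear isometries. Put

$$
\mathcal K_I=\overline{\operatorname{span}}(I)\oplus\bigoplus_W\widehat W\mathcal H_I.
$$

Every expression in $I$ is a polynomial in the components in $I$ and in variables $\widehat Wy$. Conversely, each $\widehat Wy$ is represented by an odd expression, namely $Wy$ minus a linear combination of subexpressions of $y$. Polynomials are dense in Gaussian $L^2$ spaces. Hence $\mathcal H_I$ is the odd part of $L^2(\sigma(\mathcal K_I))$, and the even expressions are dense in the even part.

Gaussian integration by parts shows that the correction term in Proposition 2.1 is $(\widehat{W^\top})^*y$. Set $\mathcal U_l=\widehat{W_l}$ and $\mathcal V_l=\widehat{W_l^\top}$.

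Let $E_I$ be conditional expectation given $\mathcal K_I$. On Gaussian variables it is the orthogonal projection on $\mathcal K_I$, so

$$
E_I\widehat Wy=\widehat WE_Iy. \tag{A.1}
$$

We claim that if $y$ is an expression in $I'$, then $E_Iy$ is represented by an expression in $I\cap I'$, and that parity is preserved. Indeed, $y$ is a polynomial in noise components and in variables $\widehat Wy'$ with $y'$ shorter than $y$. By Gaussian regression, $E_Iy$ is a polynomial in the projections of these variables. The claim follows from (A.1) by induction.

Now restrict to the original noises, and let $E_k$ correspond to the components before time $k$. Relabeling time preserves all joint laws. It therefore defines a shift $S$ that commutes with each $\widehat W$. By the claim, an odd expression has $E_ky=0$ for all sufficiently negative $k$. Thus

$$
\mathcal H=\bigoplus_{k\in\mathbb Z}S^k(\mathcal H_1\ominus\mathcal H_0).
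$$

The space $\mathcal H_1\ominus\mathcal H_0$ is separable and infinite dimensional. Choose an $L^2$-orthonormal basis $(f_i)$ of it, and put $G^l_{k,i}=\mathcal U_lS^kf_i$ and $\hat G^l_{k,i}=\mathcal V_lS^kf_i$. This realizes the single-unit space and proves items 1 and 2.

For item 3, let $w$ be the expression $y-E_ky$. Obtain $w'$ from $w$ by replacing the noises of times at least $k$ with their independent copies. Then

$$
\|E_k(w^N)\|_N^2=\langle w^N,w'^N\rangle_N\to\langle w,w'\rangle.
$$

Let $I$ consist of the components before time $k$ and all the copies. By the claim, $E_Iw$ is $\mathcal A_k$-measurable, so it equals $E_kw=0$. Hence $\langle w,w'\rangle=\langle E_Iw,w'\rangle=0$. ∎

## Appendix B. Proof of Lemma 2.3

After subtracting $\mu t^2/2$, the objective in (2.2) is jointly convex in $t$ and in centered $\eta$. It is also coercive in $\eta$. Hence $\mathsf R_{\rho,\beta}\phi$ is finite and $\mu$-strongly convex. Symmetry makes it even, and the choice $\eta=0$ bounds its growth.

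The map $\psi$ is nondecreasing and Lipschitz by strong convexity. It is onto because $\phi$ is finite. Thus $\Psi(y)=E\psi(y+\beta G)$ is continuous and onto, and it is strictly increasing if $\beta>0$.

Fix $y$, and put $t=\Psi(y)$ and $\eta=\psi(y+\beta G)-t$. Then $y+\beta G-\rho(t+\eta)\in\partial\phi(t+\eta)$. By convexity, the objective at any $(t',\eta')$ with $E\eta'=0$ exceeds its value at $(t,\eta)$ by at least $(y-\rho t)(t'-t)$. Therefore

$$
y-\rho\Psi(y)\in\partial(\mathsf R_{\rho,\beta}\phi)(\Psi(y)). \tag{B.1}
$$

For $\beta>0$, this provides a continuous selection of subgradients, which implies differentiability.

Finally, put $y=\bar\zeta+\rho\bar z$. The hypothesis says that $\zeta+\rho z=y+\beta G$. Hence $z=\psi(y+\beta G)$ and $\bar z=\Psi(y)$, and (B.1) applies. ∎

## Appendix C. Proof of Lemma 2.4

Put $\bar n=nN$. Choose $0<\delta'<\min\{\delta,1\}$ with $1/\delta'$ not an integer, and keep only $m'=\lfloor\delta'\bar n\rfloor$ columns of $B$. Let $\mathcal X_j$ be the subspace reachable in $j$ steps, with $\mathcal X_0=\{0\}$, and put $\mathcal D_j=\mathcal X_j\ominus\mathcal X_{j-1}$.

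The space $\mathcal X_j$ is determined by $B$ and by the restriction of $A$ to $\mathcal X_{j-1}$. Given these, the restriction of $A$ to $\mathcal X_{j-1}^\perp$ still has independent Gaussian entries. For $1\le j<1/\delta'$, the block of $A$ from $\mathcal D_j$ to $\mathcal X_j^\perp$ is thus a Gaussian matrix of size $(\bar n-jm')\times m'$, and its range is $\mathcal D_{j+1}$.

The aspect ratio of this block stays away from one. Hence it has full rank, and its singular values are bounded below w.h.p. [13]. The same holds for the retained columns of $B$. In particular, $\mathcal X_J=\mathbb R^{\bar n}$ for $J=\lceil1/\delta'\rceil$.

Every $x\in\mathcal X_{j+1}$ can therefore be written as $Ax'+x''$, with $x',x''\in\mathcal X_j$ of norm $O(\|x\|_2)$. By induction, every $x$ is reachable in $J$ steps with controls of norm $O(\|x\|_2)$. This is the Gramian bound.

Steering to zero in $J$ steps gives $q_xI\preceq P\preceq CI$, which also bounds the gain. Since $H$ is independent of $P$, the exponential tail bound for Gaussian quadratic forms and a union bound over the columns give the last assertion. ∎
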